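\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm,float,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Prox}{Prox}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The limit equation and the exact order of operator splitting for the hypergraph $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Liu, and Burger recently derived an algorithm for the hypergraph $p$-Laplacian by splitting its gradient flow over the hyperedges, with step size $\tau$, and treating each subproblem by a single ADMM step with penalty $\rho$. We ask how closely the iterates follow this flow.
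For every hypergraph, all pairwise weights, and every $p\geq1$, we prove that the splitting with exactly solved subproblems has error $O(\tau)$ uniformly in time, although the energy is nonsmooth.
With a single ADMM step, the iterates follow instead a pseudo-parabolic equation that starts from Laplace learning. For $1\lesssim\rho\lesssim1/\tau$, their distance to the gradient flow is $O(\sqrt{\tau/\rho}+\tau\rho)$, and this bound is attained on every solution whose velocity has a jump. On such solutions the order is $1/2$ for a fixed penalty. The best order over all penalties is $2/3$, and it is reached at $\rho\asymp\tau^{-1/3}$.
\end{abstract}

\section{Introduction}
Consider a hypergraph with vertices $V=\{x_i\}_{i=1}^n$, hyperedges $e_1,\dots,e_m\subset V$, and pairwise weights $w_{i,j}\geq0$. Labels $y_i$ are prescribed on a set $L\subset V$, which may be empty. Hypergraph $p$-Laplacian regularization \cite{Hein,SB,SLB} minimizes
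\begin{equation*}
J(u)=\sum_{k=1}^mJ_{e_k}(u),\qquad J_{e_k}(u)=\max_{x_i,x_j\in e_k}w_{i,j}|u(x_i)-u(x_j)|^p,\qquad p\geq1,
\end{equation*}
over $\U=\{u\in\R^n:u(x_i)=y_i\text{ for }x_i\in L\}$. Writing $\partial J$ for the subdifferential of $J$ on this affine space, the gradient flow from $u^0\in\U$ is
\begin{equation}\label{flow}
\dot u+\partial J(u)\ni0,\qquad u(0)=u^0.
\end{equation}

Shi, Liu, and Burger \cite{SLB} discretize \eqref{flow} by Lie splitting and the backward Euler method. The $c$-th iteration cycle of the resulting scheme is
\begin{equation}\label{exact}
u^{c,k}=\arg\min_{u\in\U}J_{e_k}(u)+\frac1{2\tau}\|u-u^{c,k-1}\|^2,\qquad k=1,\dots,m,
\end{equation}
where $u^{c,0}=u^c$ and $u^{c+1}=u^{c,m}$. They then replace each minimization by one warm-started iteration of the alternating direction method of multipliers (ADMM) with penalty $\rho$; see Algorithm \ref{alg} below. They also observe that the first cycle of this algorithm performs Laplace learning on each hyperedge.

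We ask which evolution equation the algorithm solves, and to what order. The trajectory matters for two reasons. It is the output when the iteration is stopped early, and it decides which of the possibly many minimizers is approached.

Our answer has three parts. First, the exact scheme \eqref{exact} satisfies $\sup_c\|u^c-u(c\tau)\|\leq C\tau$ for every $p\geq1$ (Theorem \ref{th:exact}). When the weights are constant on each hyperedge, the constant in the maximum norm is linear in $n$. With pairwise weights in $\{1,2\}$ it can be exponential in $n$.

Second, the single ADMM step changes the equation. Put $\theta=\tau\rho$, and let $A$ be the weighted Laplacian of the clique expansion, defined in Section 2. Algorithm \ref{alg} follows the pseudo-parabolic equation
\begin{equation}\label{pseudo}
(I+\theta A)\dot v+\partial J(v)\ni0,\qquad v(0)+\theta Av(0)=u^0,
\end{equation}
uniformly in time (Theorem \ref{th:upper}). The initial value is the result of Laplace learning on the whole clique expansion, with a fidelity term for $u^0$.

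Third, suppose that the velocity of the solution of \eqref{flow} has a jump. For $p=1$ this holds for every nonconstant solution. Then, for small $\tau$, the error of Algorithm \ref{alg} relative to \eqref{flow} is bounded above and below by constant multiples of
\[
\sqrt{\tau/\rho}+\tau\rho,\qquad 1\lesssim\rho\lesssim1/\tau,
\]
and no $\rho>0$ gives an order above $2/3$ (Theorem \ref{th:lower}). The main regimes are the following.
\begin{center}
\begin{tabular}{lll}
\toprule
Penalty & Limit as $\tau\to0$ & Distance to the limit\\
\midrule
$\rho$ fixed & \eqref{flow} & $\asymp\tau^{1/2}$\\
$\rho=\tau^{-1/3}$ & \eqref{flow} & $\asymp\tau^{2/3}$\\
$\rho=\theta/\tau$, $\theta$ fixed & \eqref{pseudo} & $O(\tau\log\frac1\tau)$ after $O(\log\frac1\tau)$ cycles\\
\bottomrule
\end{tabular}
\end{center}

The convergence of product formulas for subgradient flows is classical \cite{KM}, and \eqref{exact} is analysed as a minimization method in \cite{Bertsekas}. The usual monotonicity argument bounds its error on $[0,T]$ by $C\sqrt{\tau T}$. The closest sharper results that we know are due to Sharifnassab, Tsitsiklis, and Golestani \cite{STG} and to Sharifnassab and Golestani \cite{SG}. They prove that the flows of polyhedral and of quadratic convex functions are Lipschitz stable under cumulative perturbations, uniformly in time, and that this fails for general convex functions. For $p=1$, the $O(\tau)$ bound for \eqref{exact} can be deduced from their work. For $p>1$ the energy $J$ is in general in neither class. Our proof uses a Lyapunov function from the theory of polyhedral hysteresis operators \cite{Krejci}; a related construction for the Skorokhod problem appears in \cite{DI}. Lemma \ref{le:mono} is what makes it applicable to $J$.

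Continuous limits of non-incremental ADMM for large penalties, which also have a matrix in front of the time derivative, were derived in \cite{FRV,YZLS}. To our knowledge, the uniform estimates for the incremental algorithm, the matching lower bound, and the exponent $2/3$ are new.

Section 2 recalls the algorithm and reformulates it. Section 3 contains the theorems and their proofs. Explicit examples are given in Section 4, and Section 5 concludes.

\section{The algorithm and its limit equation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Let $X$ be the space of functions that vanish on $L$, and let $P$ be the orthogonal projection onto $X$. Define
\[
D_ku=\big(w_{i,j}^{1/p}(u(x_i)-u(x_j))\big)_{x_i,x_j\in e_k},\qquad D_k^*=PD_k^T,\qquad g(d)=\|d\|_\infty^p,
\]
so that $J_{e_k}(u)=g(D_ku)$. Symbols without the index $k$ denote stacked quantities. Thus $Du=(D_ku)_k$ and $D^*\lambda=\sum_kD_k^*\lambda_k$. We set $A=D^*D$. The operator $M=I+\theta A$ is symmetric and positive definite on $X$, with norm $\|\zeta\|_M^2=\|\zeta\|^2+\theta\|D\zeta\|^2$.

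Let $\Xi$ be the set of signed coordinate unit vectors in the domain of $g$. With the convention $0^0=1$,
\begin{equation}\label{subdiff}
\partial g(d)=p\|d\|_\infty^{p-1}\operatorname{conv}\{\xi\in\Xi:\langle\xi,d\rangle=\|d\|_\infty\}.
\end{equation}
We use the parameters
\[
\theta=\tau\rho,\qquad \eps=\sqrt{\tau/\rho},\qquad\text{which satisfy}\qquad \sqrt\theta\,\eps=\tau,\quad \sqrt\theta/\rho=\eps .
\]
Constants $C$ may depend on the hypergraph, the weights, the labels, $p$, $u^0$, and a fixed number $\Lambda\geq1$. They never depend on $\tau$, $\rho$, or time.

\subsection{The limit equation}
Equation \eqref{pseudo} means that $v(t)\in\U$ and, for almost every $t$,
\begin{equation}\label{pseudo2}
M\dot v=-D^*\mu,\qquad \mu_k\in\partial g(D_kv).
\end{equation}
Its initial value minimizes $\|v-u^0\|^2+\theta\|Dv\|^2$ over $\U$. This is the gradient flow of $J$ for the norm $\|\cdot\|_M$, and $J$ has a minimizer on $\U$ because truncation does not increase it. We use the following standard facts \cite[Chapter III]{Brezis}. There is a unique Lipschitz solution $v_\theta$. Its $M$-distance to each minimizer is nonincreasing, it converges to a minimizer, and
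\begin{equation}\label{energy}
J(v_\theta(t_1))-J(v_\theta(t_2))=\int_{t_1}^{t_2}\|\dot v_\theta\|_M^2\,dt .
\end{equation}
In particular, $v_\theta$ is bounded and Lipschitz uniformly in $0\leq\theta\leq\Lambda$. The solution of \eqref{flow} is $u(t)=v_0(t)$.

For either scheme, we measure the error on a time interval $\I$ by
\[
E_\I=\sup\{\|u^{c,k}-u(c\tau)\|:\ c\tau\in\I,\ 0\leq k\leq m\}.
\]

\subsection{Reformulation of the algorithm}
\begin{algorithm}[H]
\caption{The algorithm of \cite{SLB} with hard label constraints, written in cycles.}\label{alg}
\begin{algorithmic}
\REQUIRE $u^0\in\U$, $\tau>0$, $\rho>0$. Set $d^0=\lambda^0=0$.
\FOR{$c=0,1,\dots$ and $k=1,\dots,m$}
\STATE $u^{c,k}=\arg\min_{u\in\U}\frac1{2\tau}\|u-u^{c,k-1}\|^2+\langle\lambda_k^c,D_ku\rangle+\frac\rho2\|D_ku-d_k^c\|^2$,
\STATE $d_k^{c+1}=\Prox_{g/\rho}(D_ku^{c,k}+\lambda_k^c/\rho)$,
\STATE $\lambda_k^{c+1}=\lambda_k^c+\rho(D_ku^{c,k}-d_k^{c+1})$.
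\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{run} is a sequence generated by these updates from any point of $\U$ and any $d^0,\lambda^0$ with $\lambda_k^0\in\partial g(d_k^0)$. Algorithm \ref{alg} produces a run. In every run, the optimality condition for $d$ gives $\lambda_k^c\in\partial g(d_k^c)$ for all $c$. We introduce
\[
z^c=d^c+\lambda^c/\rho,\qquad r_k^c=D_ku^{c,k}-d_k^c .
\]
Then $d_k^c=\Prox_{g/\rho}(z_k^c)$. Hence $d^c$ and $\lambda^c/\rho$ are $1$-Lipschitz functions of $z^c$ that vanish at $0$. The updates of $\lambda$ and $u$ give
\begin{equation}\label{step}
z_k^{c+1}=D_ku^{c,k}+\lambda_k^c/\rho=z_k^c+r_k^c,\qquad
u^{c,k}-u^{c,k-1}=-D_k^*(\tau\lambda_k^c+\theta r_k^c).
\end{equation}
The next identity explains the matrix in \eqref{pseudo}.

\begin{proposition}\label{pr:slow}
For a run, let $\bar u^c$ minimize $\|v-u^c\|^2+\theta\|Dv-z^c\|^2$ over $v\in\U$. Then
\begin{equation}\label{slow}
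\bar u^c+\theta A\bar u^c=u^c+\theta D^*z^c,\qquad M(\bar u^{c+1}-\bar u^c)=-\tau D^*\lambda^c .
\end{equation}
For Algorithm \ref{alg}, we have $\bar u^0=v_\theta(0)$.
\end{proposition}
\begin{proof}
The first identity is the optimality condition. By \eqref{step}, its right-hand side changes by $-\tau D^*\lambda^c$ in one cycle. The last claim follows from $z^0=0$.
\end{proof}

\begin{remark}
We do not use the convergence theorem of \cite{SLB}, which is stated for real-valued fidelity terms. With hard labels and fixed $\tau$, its conclusion fails in general. Indeed, suppose that $u^{c,k}\to u^\infty$ for all $k$ and that $d^c\to Du^\infty$. Then $D_k^*\lambda_k^c\to0$ by \eqref{step}, so $u^\infty$ minimizes every $J_{e_k}$ on $\U$ separately. This is impossible on a path with three vertices and two different labels at its ends.
\end{remark}

\section{Convergence analysis}
\subsection{A stability estimate for all times}
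The subdifferential of $g$ has a property that is stronger than monotonicity. It is a variant of the complete accretivity of \cite{BC}.

\begin{lemma}\label{le:mono}
Let $\lambda\in\partial g(d)$ and $\lambda'\in\partial g(d')$. Suppose that a vector $\nu$ satisfies
\begin{equation}\label{order}
\langle\xi-\xi',d-d'\rangle\geq0\quad\Longrightarrow\quad\langle\xi-\xi',\nu\rangle\geq0\qquad\text{for all }\xi,\xi'\in\Xi.
\end{equation}
Then $\langle\lambda-\lambda',\nu\rangle\geq0$.
\end{lemma}
\begin{proof}
The statement is unchanged if we exchange $(d,\lambda)$ with $(d',\lambda')$ and replace $\nu$ by $-\nu$. So let $\|d\|_\infty\geq\|d'\|_\infty$. By \eqref{subdiff}, it suffices to treat $\lambda=a\xi$ and $\lambda'=a'\xi'$, where $a\geq a'\geq0$, $\langle\xi,d\rangle=\|d\|_\infty$, and $\langle\xi',d'\rangle=\|d'\|_\infty$. We have
\[
\langle\xi,d-d'\rangle\geq\|d\|_\infty-\|d'\|_\infty\geq\max\{0,\langle\xi',d-d'\rangle\}.
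\]
Applying \eqref{order} to the pairs $(\xi,-\xi)$ and $(\xi,\xi')$ gives $\langle\xi,\nu\rangle\geq0$ and $\langle\xi-\xi',\nu\rangle\geq0$. The claim follows from $\lambda-\lambda'=(a-a')\xi+a'(\xi-\xi')$.
\end{proof}

\begin{lemma}\label{le:stab}
Let $0\leq\theta\leq\Lambda$ and $\delta>0$, and let $v$ solve \eqref{pseudo2}. Let $\bar u:[0,\infty)\to\U$ be Lipschitz. Suppose that for almost every $t$ there are $d,\lambda$ with
\[
M\dot{\bar u}=-D^*\lambda,\qquad\lambda_k\in\partial g(d_k),\qquad\|d-D\bar u\|_\infty\leq\delta .
\]
Then $\|\bar u(t)-v(t)\|\leq C(\|\bar u(0)-v(0)\|+\delta)$ for all $t\geq0$.
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the finite set of functionals $\ell(\zeta)=\langle\xi-\xi',D_k\zeta\rangle$ on $X$, where $1\leq k\leq m$ and $\xi,\xi'\in\Xi$. Let $\mathcal W$ consist of $X$ and all intersections of their kernels. For $W\in\mathcal W$, let $Q_W$ be the $M$-orthogonal projection onto $W$. The norms $\|\cdot\|_M$ are uniformly equivalent for $\theta\leq\Lambda$. Hence there are $0<\gamma\leq\Gamma$, independent of $\theta$, such that every nonzero restriction $\ell|_W$ has dual norm in $[\gamma,\Gamma]$. Define
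\[
R_0=0,\qquad R_{j+1}^2=R_j^2+\gamma^{-2}(\Gamma R_j+3\delta)^2,\qquad
\Phi(\zeta)=\max_{W\in\mathcal W}\big\{\|Q_W\zeta\|_M^2+R_{\codim W}^2\big\},
\]
where codimensions are taken in $X$. Then $R_n\leq C\delta$ and
\begin{equation}\label{Phi}
\|\zeta\|_M^2\leq\Phi(\zeta)\leq\|\zeta\|_M^2+R_n^2 .
\end{equation}

Suppose that $W$ attains the maximum at $\zeta$. Put $j=\codim W$ and $\nu=Q_W\zeta$. We claim that
\begin{equation}\label{gap}
\ell\in\mathcal L,\quad\ell(\nu)>0\quad\Longrightarrow\quad\ell(\zeta)\geq3\delta .
\end{equation}
Comparing $W$ with $X$ gives $\|\zeta-\nu\|_M\leq R_j$. If $\ell(\nu)>0$, then $W'=W\cap\ker\ell$ has codimension $j+1$. Comparing $W$ with $W'$ gives
\[
\|\nu-Q_{W'}\nu\|_M^2=\|Q_W\zeta\|_M^2-\|Q_{W'}\zeta\|_M^2\geq R_{j+1}^2-R_j^2 .
\]
Thus $\ell(\nu)\geq\gamma\|\nu-Q_{W'}\nu\|_M\geq\Gamma R_j+3\delta$, and \eqref{gap} follows.

Now let $\zeta(t)=\bar u(t)-v(t)$. For almost every $t$, the function $\Phi(\zeta(t))$ is differentiable, and its derivative is that of any term attaining the maximum. Therefore
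\[
\frac{d}{dt}\Phi(\zeta)=2\langle M\dot\zeta,\nu\rangle=-2\sum_{k=1}^m\langle\lambda_k-\mu_k,D_k\nu\rangle .
\]
By \eqref{gap}, $\langle\xi-\xi',D_k\nu\rangle>0$ implies $\langle\xi-\xi',d_k-D_kv\rangle\geq3\delta-2\delta>0$. After exchanging $\xi$ and $\xi'$, this is the contrapositive of \eqref{order} for $d_k$, $D_kv$, and $D_k\nu$. Lemma \ref{le:mono} shows that $\Phi(\zeta(t))$ is nonincreasing, and \eqref{Phi} completes the proof.
\end{proof}

\subsection{Exactly solved subproblems}
\begin{theorem}\label{th:exact}
For every $p\geq1$ and $\tau>0$, scheme \eqref{exact} satisfies $E_{[0,\infty)}\leq C\tau$. If $w_{i,j}=w_k$ on each hyperedge $e_k$, then
\[
\sup_c\|u^c-u(c\tau)\|_\infty\leq2(n-1)B\tau,\qquad B=p(\max u^0-\min u^0)^{p-1}\max_i\sum_{k:\,x_i\in e_k}w_k .
\]
\end{theorem}
\begin{proof}
Let $\mathcal Q=\{v\in\U:\min u^0\leq v\leq\max u^0\}$. Truncation to this range preserves the labels, and it increases neither $J_{e_k}$ nor the distance to a point of $\mathcal Q$. Hence every step of \eqref{exact} maps $\mathcal Q$ into itself. The optimality condition is
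\begin{equation}\label{opt}
u^{c,k}-u^{c,k-1}=-\tau D_k^*\lambda_k^c,\qquad\lambda_k^c\in\partial g(D_ku^{c,k}),
\end{equation}
and $\|\lambda_k^c\|\leq C$ by \eqref{subdiff}. Let $\bar u$ be the piecewise linear curve with $\bar u(c\tau)=u^c$. For $c\tau<t<(c+1)\tau$ we have $\dot{\bar u}=-D^*\lambda^c$. Moreover, $u^{c,k}-\bar u(t)$ is a linear combination of the vectors $\tau D_l^*\lambda_l^c$ with coefficients in $[-1,1]$. Lemma \ref{le:stab} with $\theta=0$ and $\delta=C\tau$ gives the first claim.

Now let the weights be constant on hyperedges. Each subgradient of $J_{e_k}$ at $v$ in $\R^n$ has the form $a(\pi_+-\pi_-)$. Here $a=pw_k(\max_{e_k}v-\min_{e_k}v)^{p-1}$, and $\pi_+,\pi_-$ are probability vectors on the maximum points and the minimum points of $v|_{e_k}$. In particular, $\|u^{c,k}-\bar u(t)\|_\infty\leq B\tau$.

Let $a'(\pi_+'-\pi_-')$ be a subgradient at $v'$. Put $f=v-v'$, $\alpha_+=\max_{e_k}v-\max_{e_k}v'$, and $\alpha_-=\min_{e_k}v-\min_{e_k}v'$. On the supports of $\pi_+,\pi_-,\pi_+',\pi_-'$ we have, respectively, $f\geq\alpha_+$, $f\leq\alpha_-$, $f\leq\alpha_+$, $f\geq\alpha_-$. So for every nondecreasing $\phi$,
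\begin{equation}\label{accr}
\langle a(\pi_+-\pi_-)-a'(\pi_+'-\pi_-'),\phi\circ f\rangle\geq(a-a')(\phi(\alpha_+)-\phi(\alpha_-))\geq0 .
\end{equation}
The last inequality holds because $\alpha_+-\alpha_-$ is the difference of the oscillations of $v$ and $v'$ on $e_k$.

Fix $\delta>2B\tau$, let $\zeta=\bar u-u$, and consider
\[
\Psi(\zeta)=\max_{S\subset V\setminus L}\Big\{\langle\zeta,\mathbf 1_S\rangle-\delta\sum_{j=1}^{|S|}(n-j)\Big\}.
\]
Let $S$ attain the maximum. Removing or adding one vertex shows that $\zeta\geq\delta(n-|S|)$ on $S$ and $\zeta\leq\delta(n-|S|-1)$ outside $S$. The second bound also holds on $L$, where $\zeta=0$. Thus $f=u^{c,k}-u(t)$ is strictly larger on $S$ than outside $S$, and $\mathbf 1_S$ is a nondecreasing function of $f$. Summing \eqref{accr} over $k$ gives $\frac d{dt}\Psi(\zeta)=\langle\dot\zeta,\mathbf 1_S\rangle\leq0$ almost everywhere. Hence $\Psi(\zeta)\leq\Psi(0)=0$, which implies $\zeta\leq(n-1)\delta$. Changing the sign of the data bounds $-\zeta$, and we let $\delta\downarrow2B\tau$.
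\end{proof}

\subsection{One ADMM step: upper bounds}
The state of a run and its norm are
\[
s^{c,k}=(u^{c,k},z_1^{c+1},\dots,z_k^{c+1},z_{k+1}^c,\dots,z_m^c),\qquad s^c=s^{c,0},\qquad|(u,z)|_\theta^2=\|u\|^2+\theta\|z\|^2 .
\]
A run is \emph{consistent at} $v\in\U$ if it starts from $u=v$ and $d=Dv$. Part (i) of the next lemma is the usual firm nonexpansiveness of ADMM, cf.\ \cite{EB}.

\begin{lemma}\label{le:runs}
The following statements hold. In (ii) and (iv), the constant also depends on a bound for the initial values of $u$ and $d$.
\begin{itemize}
\item[(i)] The difference $\tilde s$ of two runs satisfies $|\tilde s^{c,k}|_\theta^2+|\tilde s^{c,k}-\tilde s^{c,k-1}|_\theta^2\leq|\tilde s^{c,k-1}|_\theta^2$. In particular, $|s^{c+1}-s^c|_\theta$ is nonincreasing along every run.
\item[(ii)] If $\rho\geq1/\Lambda$, then $\|\lambda^c\|\leq C$ for all $c$.
\item[(iii)] For all $v\in\U$, we have $\|u^{c,k}-v\|\leq\|u^c-v\|+C(\tau\|\lambda^c\|+\theta\|d^c-Dv\|)$.
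\item[(iv)] If $\theta\leq\Lambda$ and the run is consistent, then $|s^{c+1}-s^c|_\theta\leq C\tau$ for all $c$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Write $\tilde d,\tilde\lambda,\tilde r$ for the differences of $d_k^c,\lambda_k^c,r_k^c$. By \eqref{step} and the monotonicity of $\partial g$, the inner product associated with $|\cdot|_\theta$ satisfies
\[
\langle\tilde s^{c,k},\tilde s^{c,k}-\tilde s^{c,k-1}\rangle_\theta
=-\langle\tilde d+\tilde r,\tau\tilde\lambda+\theta\tilde r\rangle+\theta\langle\tilde d+\tilde\lambda/\rho+\tilde r,\tilde r\rangle
=-\tau\langle\tilde d,\tilde\lambda\rangle\leq0 .
\]
This is the first claim. For the second, compare a run with its shift by one cycle.

(ii) By Brouwer's theorem, one cycle of \eqref{exact} has a fixed point in $\mathcal Q$. Let $u^{*,k}$ be its intermediate points, let $\lambda_k^*$ be the subgradients in \eqref{opt}, and put $d_k^*=D_ku^{*,k}$. These values define a run that is the same in every cycle and has $r=0$. Its $u$ and $z$ components are bounded by $C$. Comparing with it in (i) gives $|s^{c,k}|_\theta^2\leq C(1+\theta)$.

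If $\theta\geq1$, then $\|d^c\|\leq\|z^c\|\leq C$, and \eqref{subdiff} bounds $\lambda^c$. If $\theta\leq1$, then $\|u^{c,k}\|\leq C$, and there are two cases. When $g(d_k^{c+1})<g(D_ku^{c,k})$, formula \eqref{subdiff} gives $\|\lambda_k^{c+1}\|\leq C$. Otherwise
\[
\langle\lambda_k^{c+1},\lambda_k^{c+1}-\lambda_k^c\rangle=\rho\langle\lambda_k^{c+1},D_ku^{c,k}-d_k^{c+1}\rangle\leq\rho\big(g(D_ku^{c,k})-g(d_k^{c+1})\big)\leq0,
\]
so $\|\lambda_k^{c+1}\|\leq\|\lambda_k^c\|$. The bound follows by induction.

(iii) By \eqref{step},
\[
(I+\theta D_k^*D_k)(u^{c,k}-v)=u^{c,k-1}-v-\tau D_k^*\lambda_k^c+\theta D_k^*(d_k^c-D_kv),
\]
and the inverse of $I+\theta D_k^*D_k$ on $X$ has norm at most $1$.

(iv) If the run is consistent at $v$, then (iii) gives $\|u^{0,k}-v\|\leq C\tau$. Since $r_k^0=D_k(u^{0,k}-v)$, we get $|s^1-s^0|_\theta\leq C\tau$. Now apply (i).
\end{proof}

We work in the range
\begin{equation}\label{range}
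0<\tau\leq1,\qquad1/\Lambda\leq\rho\leq\Lambda/\tau,
\end{equation}
in which $\theta\leq\Lambda$, $\tau\leq C\eps$, $\theta\eps\leq C\tau$, and $\eps\leq C\sqrt\tau$.

\begin{theorem}\label{th:upper}
Let $p\geq1$ and $\Lambda\geq1$. There are $C>0$ and $q\in(0,1)$ such that, under \eqref{range}, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{upper1}
\|u^{c,k}-v_\theta(c\tau)\|\leq C\big(\sqrt{\tau/\rho}+\tau\log(2+\rho)+\theta q^c\big)
\end{equation}
for all $c\geq0$ and $0\leq k\leq m$. Moreover,
\begin{equation}\label{upper2}
E_{[0,\infty)}\leq C\big(\sqrt{\tau/\rho}+\tau\rho\big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: a consistent run.} Put $v^0=v_\theta(0)$. We mark with hats a run that is consistent at $v^0$. Lemma \ref{le:runs}(ii) and (iv) give $\|\hat\lambda^c\|\leq C$ and $\|\hat r^c\|\leq C\tau/\sqrt\theta=C\eps$. By \eqref{step},
\[
\|\hat u^{c,k}-\hat u^c\|\leq C(\tau+\theta\eps)\leq C\tau,\qquad\text{and so}\qquad\|\hat d^c-D\hat u^c\|\leq C\eps .
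\]
In this step, let $\bar u^c$ be the points of Proposition \ref{pr:slow} for the consistent run, and let $\bar u(t)$ interpolate them linearly at the times $c\tau$. From \eqref{slow} we obtain $\|\bar u^{c+1}-\bar u^c\|\leq C\tau$ and
\[
\|\bar u^c-\hat u^c\|=\theta\|M^{-1}D^*(\hat z^c-D\hat u^c)\|\leq C\theta(\eps+1/\rho)\leq C\tau .
\]
Hence $M\dot{\bar u}=-D^*\hat\lambda^c$ and $\|\hat d^c-D\bar u\|\leq C\eps$ on $(c\tau,(c+1)\tau)$. Also $\|\bar u(0)-v^0\|\leq C\tau$. Lemma \ref{le:stab} yields
\begin{equation}\label{hat}
\|\hat u^{c,k}-v_\theta(c\tau)\|\leq C\eps\qquad\text{for all }c,k .
\end{equation}

\emph{Step 2: the initial layer.} Consider the affine spaces $\mathcal S_k=\{(v,z):v\in\U,\ z_k=D_kv\}$ and $\mathcal S=\bigcap_k\mathcal S_k$. Distances are taken in $|\cdot|_\theta$, and $\Pi_k$ is the projection onto $\mathcal S_k$. Given a state $\sigma_0$, put $\sigma_k=\Pi_k\sigma_{k-1}$ and $\Sigma=\sum_k|\sigma_k-\sigma_{k-1}|_\theta^2$. Let $f_k$ be the first component of $\sigma_k$. The map $\Pi_k$ changes only the first component and $z_k$, so $\sigma_m=(f_m,D_1f_1,\dots,D_mf_m)$. Therefore
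\[
\dist(\sigma_m,\mathcal S)^2\leq\theta\sum_k\|D_k(f_k-f_m)\|^2\leq C_0\Sigma .
\]
Pythagoras' theorem gives $\dist(\sigma_m,\mathcal S)^2+\Sigma\leq\dist(\sigma_0,\mathcal S)^2$. Thus $\dist(\sigma_m,\mathcal S)\leq q\dist(\sigma_0,\mathcal S)$ with $q^2=C_0/(1+C_0)$.

We now turn to the run of Algorithm \ref{alg}, and $\bar u^c$ refers to this run. Let $b$ have the entry $\lambda_k^c/\rho$ in the position of $z_k$ and zeros elsewhere, so that $|b|_\theta\leq C\eps$. The point $u^{c,k}$ minimizes $\|u-u^{c,k-1}\|^2+\theta\|D_ku-z_k^c+2\lambda_k^c/\rho\|^2$ over $\U$. Together with \eqref{step}, this says that
\[
s^{c,k}=\Pi_k(s^{c,k-1}-2b)+b .
\]
Consequently $|s^{c+1}-\Pi_m\cdots\Pi_1s^c|_\theta\leq C\eps$. The distance $\eta_c=\dist(s^c,\mathcal S)=|s^c-(\bar u^c,D\bar u^c)|_\theta$ thus satisfies $\eta_{c+1}\leq q\eta_c+C\eps$. Since $\eta_0\leq\sqrt\theta\|Du^0\|$, we obtain the first bound in
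\begin{equation}\label{layer}
\eta_c\leq C(\sqrt\theta q^c+\eps),\qquad\|\bar u^c-v^0\|\leq Cc\tau .
\end{equation}
The second follows from Proposition \ref{pr:slow}.

By \eqref{slow}, $\bar u^c-u^c=\theta D^*(z^c-D\bar u^c)$, which has norm at most $C\sqrt\theta\eta_c$. Also $\theta\|d^c-D\bar u^c\|\leq\sqrt\theta\eta_c+C\tau$. Lemma \ref{le:runs}(iii) with $v=\bar u^c$ now gives
\begin{equation}\label{layer2}
\|u^{c,k}-\bar u^c\|\leq C(\theta q^c+\tau).
\end{equation}

\emph{Step 3: matching.} Let $c_*$ be the least integer with $q^{c_*}\leq1/(2+\rho)$. Then $c_*\leq C\log(2+\rho)$. For $c\leq c_*$, estimate \eqref{upper1} follows from \eqref{layer}, \eqref{layer2}, and the Lipschitz continuity of $v_\theta$.

Both $s^{c_*}$ and $\hat s^{c_*}$ lie within $C(\eps+c_*\tau)$ of $(v^0,Dv^0)$. For the first state this follows from \eqref{layer} and $\sqrt\theta q^{c_*}\leq\eps$. For the second it follows from $|\hat s^0-(v^0,Dv^0)|_\theta=\eps\|\hat\lambda^0\|$ and Lemma \ref{le:runs}(iv). Thus
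\begin{equation}\label{match}
|s^{c_*}-\hat s^{c_*}|_\theta\leq C(\eps+\tau\log(2+\rho)).
\end{equation}
By Lemma \ref{le:runs}(i), the same bound holds for $\|u^{c,k}-\hat u^{c,k}\|$ when $c\geq c_*$. With \eqref{hat}, this proves \eqref{upper1}.

\emph{Step 4: comparison of the two equations.} The curve $f=v_\theta+\theta Av_\theta$ lies in $\U$ and starts at $u^0$. It satisfies $\dot f=-D^*\mu$ with $\mu_k\in\partial g(D_kv_\theta)$, and $\|Dv_\theta-Df\|\leq C\theta$. Lemma \ref{le:stab}, applied with the Euclidean norm, gives $\|f(t)-u(t)\|\leq C\theta$. Hence $\|v_\theta(t)-u(t)\|\leq C\theta$ for all $t$. Since $\tau\log(2+\rho)\leq C\theta$ under \eqref{range}, we obtain \eqref{upper2}.
\end{proof}

\begin{remark}
Letting $c\to\infty$ in \eqref{upper1} identifies the minimizer that the algorithm approximates. Every cluster point of the iterates is within $C(\eps+\tau\log(2+\rho))$ of $\lim_{t\to\infty}v_\theta(t)$.
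\end{remark}

\subsection{One ADMM step: lower bounds}
We call $t_*>0$ a \emph{corner} if the left and right derivatives of $u$ at $t_*$ exist and differ. For $p=1$, the solution is piecewise linear with finitely many pieces \cite[Lemma 2]{STG}. It is bounded, so it has a corner unless $u^0$ is a minimizer. Section 4.1 shows that corners occur for every $p$.

\begin{theorem}\label{th:lower}
Suppose that the solution of \eqref{flow} has a corner $t_*$. Let $\I\subset[0,\infty)$ be a compact interval with $t_*$ in its interior. The error of Algorithm \ref{alg} satisfies the following bounds.
\begin{itemize}
\item[(i)] For every $\Lambda\geq1$ there are $\kappa,\tau_0>0$ such that $E_\I\geq\kappa(\sqrt{\tau/\rho}+\tau\rho)$ whenever $\tau\leq\tau_0$ and \eqref{range} holds.
\item[(ii)] There are $\kappa,\tau_0>0$ such that $E_\I\geq\kappa\tau^{2/3}$ for all $\tau\leq\tau_0$ and all $\rho>0$.
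\end{itemize}
Together with \eqref{upper2}, this gives $\inf_{\rho>0}E_\I\asymp\tau^{2/3}$ as $\tau\to0$.
\end{theorem}
\begin{proof}
Throughout, $\tau$ is small, and constants may also depend on $t_*$ and $\I$.

\emph{Step 1: the acceleration of the iterates is limited.} We treat two cases together. In case (a), condition \eqref{range} holds and we put $\beta=\eps$. In case (b), $\rho\leq1$ and we put $\beta=\sqrt\tau$. We claim that
\begin{equation}\label{accel}
\|u^{c+2}-2u^{c+1}+u^c\|\leq C_1\tau^2/\beta\qquad\text{if }c\tau\geq t_*/2 .
\end{equation}
Let $\Delta_c=|s^{c+1}-s^c|_\theta$, which is nonincreasing and at least $\sqrt\theta\|r^c\|$. We have $u^{c+1}-u^c=-D^*(\tau\lambda^c+\theta r^c)$. Since $\lambda/\rho$ is $1$-Lipschitz in $z$, we also have $\tau\|\lambda^{c+1}-\lambda^c\|\leq\theta\|r^c\|$. So the left-hand side of \eqref{accel} is at most $C\sqrt\theta\Delta_c$.

Let $\hat s$ be a consistent run and put $\tilde s=s-\hat s$. For any $c_0$, Lemma \ref{le:runs}(i) gives
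\[
\sum_{j\geq c_0}|\tilde s^{j+1}-\tilde s^j|_\theta^2\leq m|\tilde s^{c_0}|_\theta^2 .
\]
Suppose that $c_0\tau\leq t_*/4$ and $c\tau\geq t_*/2$, and take the smallest term with $c_0\leq j<c$. Using Lemma \ref{le:runs}(iv), we find
\[
\Delta_c\leq\Delta_j\leq C\tau+C\sqrt\tau\,|\tilde s^{c_0}|_\theta .
\]
In case (a), take the consistent run from the preceding proof and $c_0=c_*$. This is allowed because $c_*\tau\leq C\tau\log(2+\Lambda/\tau)\to0$. By \eqref{match}, $|\tilde s^{c_0}|_\theta\leq C\sqrt\tau$. Hence $\sqrt\theta\Delta_c\leq C\sqrt\theta\tau=C\tau^2/\eps$. In case (b), take a run consistent at $u^0$ and $c_0=0$. Then $|\tilde s^0|_\theta\leq C\sqrt\theta/\rho=C\eps$. Hence $\sqrt\theta\Delta_c\leq C\tau^{3/2}$. This proves \eqref{accel}.

\emph{Step 2: the error at the corner.} Let $\omega>0$ be the norm of the jump of $\dot u$ at $t_*$. For small $h\geq0$,
\[
\|u(t_*+h)-2u(t_*)+u(t_*-h)\|\geq\omega h/2 .
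\]
Choose $c=\lfloor t_*/\tau\rfloor$, $j=\lfloor\omega\beta/(4C_1\tau)\rfloor$, and $h=j\tau$. Note that $h\leq C\sqrt\tau$. Summing \eqref{accel} twice gives
\[
\|u^{c+j}-2u^c+u^{c-j}\|\leq C_1h^2/\beta\leq\omega h/4 .
\]
Since $u$ is Lipschitz, it follows that $4E_\I\geq\omega h/4-C\tau$. In both cases we conclude that
\begin{equation}\label{lowbeta}
\beta\leq C(E_\I+\tau).
\end{equation}

\emph{Step 3: an interval of smoothness.} A continuous function on an interval either vanishes identically or has a strict sign on a subinterval. By shrinking finitely many times, we find $[t_1,t_2]\subset\I\cap(t_*/2,t_*)$, $t_1<t_2$, on which every function $\langle\xi-\xi',D_ku(t)\rangle$ has a constant sign in $\{-1,0,1\}$. On this interval, each $D_ku$ vanishes everywhere or nowhere, and the set $\Xi_k=\{\xi\in\Xi:\langle\xi,D_ku\rangle=\|D_ku\|_\infty\}$ does not depend on $t$. Thus $\dot u$ belongs to
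\[
W=\{\zeta\in X:\langle\xi-\xi',D_k\zeta\rangle=0\text{ for all }k\text{ and all }\xi,\xi'\in\Xi_k\}.
\]
If $D_ku=0$, then $D_k$ vanishes on $W$. Fix $\xi_k\in\Xi_k$. By \eqref{subdiff}, for $\zeta\in W$,
\[
\langle\dot u,\zeta\rangle=-\sum_{k:\,D_ku\neq0}p\langle\xi_k,D_ku\rangle^{p-1}\langle\xi_k,D_k\zeta\rangle .
\]
This is an ordinary differential equation with a smooth right-hand side, so $u$ is smooth on $[t_1,t_2]$. Moreover, $J(u(t_1))>J(u(t_2))$. Otherwise \eqref{energy} and uniqueness would make $u$ constant after $t_1$, and $t_*$ would not be a corner. In particular,
\begin{equation}\label{moves}
D(u(t_2)-u(t_1))\neq0 .
\end{equation}

\emph{Step 4: proof of (i).} Assume \eqref{range}, and let $\eta=\max_{[t_1,t_2]}\|v_\theta-u\|$. All integrals below are over $[t_1,t_2]$. Applying \eqref{energy} to $v_\theta$ and to $u$, and using that $J$ is locally Lipschitz, we get
\[
\int\|\dot v_\theta\|_M^2\leq\int\|\dot u\|^2+C\eta .
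\]
Since $u$ is smooth, an integration by parts gives
\[
\int\|\dot v_\theta\|_M^2\geq\int\|\dot u\|_M^2+2\int\langle M\dot u,\dot v_\theta-\dot u\rangle\geq\int\|\dot u\|^2+\theta\int\|D\dot u\|^2-C\eta .
\]
The last integral is positive by \eqref{moves}, so $\theta\leq C\eta$. For $c\tau\geq t_1$ we have $c\geq c_*$, and hence $\theta q^c\leq\tau$. Estimate \eqref{upper1} then yields $\eta\leq E_\I+C(\eps+\tau\log(2+\rho))$. Combining this with \eqref{lowbeta} in case (a), we arrive at
\[
\eps+\theta\leq CE_\I+C\tau\log(2+\Lambda/\tau).
\]
Because $\eps+\theta\geq(\eps^2\theta)^{1/3}=\tau^{2/3}$, the last term can be absorbed for small $\tau$. This proves (i).

\emph{Step 5: proof of (ii).} Let $\theta\geq1$, so that $1/\rho\leq\tau\leq1$. Lemma \ref{le:runs}(ii) with $\Lambda=1$ bounds the multipliers. Let $c_1\tau$ and $c_2\tau$ be the first and last grid points in $[t_1,t_2]$. The first identity in \eqref{step} gives
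\[
\|z^{c_i+1}-Du(t_i)\|\leq C(E_\I+\tau),\qquad i=1,2 .
\]
Summing \eqref{step} over the cycles $c_1+1,\dots,c_2$ gives
\[
\theta\|D^*(z^{c_2+1}-z^{c_1+1})\|\leq\|u^{c_2,m}-u^{c_1,m}\|+C\leq2E_\I+C .
\]
Therefore $\|A(u(t_2)-u(t_1))\|\leq C(E_\I+\tau+1/\theta)$. The left-hand side is a positive constant, by \eqref{moves} and $\langle A\zeta,\zeta\rangle=\|D\zeta\|^2$ on $X$. Hence there is $\Lambda_0\geq1$ such that $E_\I$ is bounded below by a positive constant when $\theta\geq\Lambda_0$ and $\tau$ is small.

For $1\leq\rho\leq\Lambda_0/\tau$, part (i) gives $E_\I\geq\kappa\tau^{2/3}$. For $\rho\leq1$, estimate \eqref{lowbeta} in case (b) gives $E_\I\geq\kappa\sqrt\tau$. This proves (ii).
\end{proof}

\section{Examples}
\subsection{A single hyperedge}
Take one hyperedge with three vertices, unit weights, no labels, and $u^0=(0,1,3)$. Under \eqref{flow}, the outer values approach each other, each with speed $p(u(x_3)-u(x_1))^{p-1}$. The middle value rests until $u=(1,1,2)$. From then on the two lower values rise together, at first with speed $p/2$. So the solution has a corner for every $p\geq1$, and Theorem \ref{th:lower} applies.

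Here $A=6I$ on functions of mean zero. By homogeneity,
\[
v_\theta(t)-\frac43=\frac1{1+6\theta}\left(u\Big(\frac t{(1+6\theta)^{p-1}}\Big)-\frac43\right).
\]
For fixed $\theta$ and $\tau\to0$, the algorithm thus reduces the contrast at once by the factor $1+6\theta$. It then follows the flow on a rescaled time axis.

\subsection{The constants in Theorem \ref{th:exact}}
Let $p=1$ in both of the following examples.

Consider a path $x_1,\dots,x_n$, $n\geq4$, with labels $y_1=0$ and $y_n=1$. The edge $\{x_{n-1},x_n\}$ has weight $1$, and the others have weight $2$. The unique minimizer vanishes at all unlabelled vertices. Process the edges from right to left, let $n\tau\leq1$, and start from $u^0(x_i)=(i-2)\tau$ for $2\leq i\leq n-1$.

The first step of \eqref{exact} raises $u(x_{n-1})$ by $\tau$. Each interior edge then meets a difference of $2\tau$ and averages its two values. The last step lowers $u(x_2)$ from $\tau$ to $0$. Hence $u^c=u^0$ for all $c$, and $\|u^c-u(c\tau)\|_\infty\to(n-3)\tau$. Theorem \ref{th:exact} gives the bound $8(n-1)\tau$, so its dependence on $n$ and $\tau$ is optimal.

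With pairwise weights, no polynomial bound holds. Take unlabelled vertices $a_0,\dots,a_N$, vertices $o_0,\dots,o_N$ with label $0$, and a vertex $b$ with label $1$. The hyperedges, in order of processing, are:
\begin{itemize}
\item the edges $\{a_i,b\}$, $0\leq i\leq N$, with weight $1$;
\item the triples $\{o_i,a_{i-1},a_i\}$, $i=1,\dots,N$, with weight $1$ on $\{o_i,a_i\}$ and weight $2$ on the other two pairs;
\item the edge $\{o_0,a_0\}$, with weight $2$.
\end{itemize}
Write $\alpha_i=u(a_i)$. The energy of the $i$-th triple is $|\alpha_i|+|\alpha_i-2\alpha_{i-1}|$. Therefore
\[
J=\sum_{i=0}^N\big(|\alpha_i|+|1-\alpha_i|\big)+|\alpha_0|+\sum_{i=1}^N|\alpha_i-2\alpha_{i-1}|,
\]
and the unique minimizer is $\alpha=0$.

Let $N\geq1$ and $(2^N+1)\tau\leq1$. Start from $\alpha_0=0$ and $\alpha_i=2^i\tau$ for $i\geq1$. The first group of edges raises every $\alpha_i$ by $\tau$. The $i$-th triple then lowers $\alpha_i$ by $\tau$ and leaves $\alpha_{i-1}$ unchanged. Indeed, the new point satisfies $\alpha_i=2\alpha_{i-1}>0$, where $(0,1)$ is a subgradient in the variables $(\alpha_{i-1},\alpha_i)$. The last edge resets $\alpha_0$ to $0$. Again $u^c=u^0$, and
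\[
\|u^c-u(c\tau)\|_\infty\to2^N\tau=2^{(n-3)/2}\tau .
\]

\section{Conclusion}
Splitting the hypergraph $p$-Laplacian flow over the hyperedges is first-order accurate for all times. Replacing each subproblem by one ADMM step introduces two competing errors. A small penalty limits the acceleration of the iterates, which costs $\sqrt{\tau/\rho}$ at a corner of the solution. A large penalty changes the metric of the flow, which costs $\tau\rho$. Their balance gives the order $2/3$.

The results concern a fixed hypergraph and constant parameters. They do not cover the geometrically decreasing step sizes used in the experiments of \cite{SLB}, and we do not claim that the logarithm in \eqref{upper1} is necessary.

\begin{thebibliography}{99}
\bibitem{Hein} M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram. The total variation on hypergraphs -- learning on hypergraphs revisited. \emph{Advances in Neural Information Processing Systems} 26, 2013.
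\bibitem{SB} K. Shi and M. Burger. Hypergraph $p$-Laplacian regularization on point clouds for data interpolation. arXiv:2405.01109.
\bibitem{SLB} K. Shi, J. Liu, and M. Burger. An operator-splitting algorithm for the hypergraph $p$-Laplacian with applications to missing data recovery. arXiv:2607.17606.
\bibitem{KM} T. Kato and K. Masuda. Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals. \emph{J. Math. Soc. Japan} 30, 1978.
\bibitem{Bertsekas} D. P. Bertsekas. Incremental proximal methods for large scale convex optimization. \emph{Math. Program.} 129, 2011.
\bibitem{STG} A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. arXiv:1807.08139.
\bibitem{SG} A. Sharifnassab and S. J. Golestani. When do trajectories have bounded sensitivity to cumulative perturbations? arXiv:1905.11746.
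\bibitem{Krejci} P. Krej\v{c}\'{\i}. Evolution variational inequalities and multidimensional hysteresis operators. In \emph{Nonlinear Differential Equations}, Chapman \& Hall/CRC, 1999.
\bibitem{DI} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.} 35, 1991.
\bibitem{FRV} G. Fran\c{c}a, D. P. Robinson, and R. Vidal. A nonsmooth dynamical systems perspective on accelerated extensions of ADMM. arXiv:1808.04048.
\bibitem{YZLS} H. Yuan, Y. Zhou, C. J. Li, and Q. Sun. Differential inclusions for modeling nonsmooth ADMM variants: a continuous limit theory. \emph{Proceedings of ICML}, PMLR 97:7232--7241, 2019.
\bibitem{Brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{BC} P. B\'enilan and M. G. Crandall. Completely accretive operators. In \emph{Semigroup Theory and Evolution Equations}, Dekker, 1991.
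\bibitem{EB} J. Eckstein and D. P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.} 55, 1992.
\end{thebibliography}

\end{document}
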